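# The Bayesian Interpretation of the MDL Measure on Arbitrary Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouckaert showed that the minimum description length (MDL) measure of a network structure equals the logarithm of the Bayesian measure up to a bounded error. His argument requires relative frequencies that stay away from zero. We determine what holds without this requirement. For every structure we construct one prior on the probability tables under which the error is almost surely bounded for every distribution the structure represents, including those with zeros. Dirichlet priors and Jeffreys' prior lack this property. We also find the least possible variation of the error over all databases of $N$ cases, under any prior. It is zero for disjoint unions of complete graphs, of constant order for the other structures without v-nodes, and $\gamma\log N+O(\log\log N)$ for all remaining structures, where $\gamma>0$ is explicit. The new prior attains the coefficient $\gamma$.

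## 1 Introduction

A probabilistic network is commonly learned by searching for a structure that scores well on a database. Two scores are in wide use. The Bayesian measure [3, 6] averages the likelihood over a prior on the probability tables. The MDL measure [2] maximizes the log-likelihood and subtracts $\frac12\log N$ per parameter, where $N$ is the number of cases.

The two are linked by Bouckaert's approximation theorem [2, Theorem 4.1]. It states that, under the uniform prior, the MDL measure and the logarithm of the Bayesian measure differ by $O(1)$ if all parent instantiations occur in the database. The proof uses that the relative frequencies have positive limits. The general theory of such approximations [4, 5, 9, 12] likewise works in the interior of the parameter space, and the extensions to hidden variables in [10, 17] assume positive frequencies. Yet empty cells are common, and Bayesian measures can behave anomalously in their presence [13].

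Results that include the boundary are known for special models. For a single variable, Jeffreys' prior gives a bounded error on all databases [8, 16], and related bounds hold for Markov chains [15]. Barron, Roos and Watanabe [1] represent the normalized maximum likelihood exactly as a mixture, but allow negative weights. Takeuchi and Barron [14] observed that, outside exponential families, Jeffreys' mixture suffers from the difference between observed and expected information. That difference also underlies our lower bound.

In this paper we treat every structure and every database. We first give a prior, independent of $N$, for which the approximation theorem holds under every distribution that the structure represents. A change of prior is unavoidable for this.

We then ask how small the variation of the error over the databases of size $N$ can be made by any prior, even one chosen for that $N$. The answer is as follows.

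| Structure | Least variation of the error |
|---|---|
| disjoint union of complete graphs | exactly $0$ |
| any other structure without v-nodes | $\Theta(1)$ |
| any structure with a v-node | $\gamma\log N+O(\log\log N)$, with $\gamma>0$ |

Section 2 fixes notation. Section 3 evaluates the Bayesian measure and shows where the usual priors fail. Section 4 introduces the new prior and proves the classification. Section 5 gives consequences for learning, and Section 6 concludes.

## 2 Preliminaries

Let $B_S$ be a directed acyclic graph on variables $x_1,\dots,x_n$, numbered so that parents precede their children. Variable $x_i$ takes the values $1,\dots,r_i$, with $r_i\ge2$, and its parent set has $q_i$ instantiations. A *v-node* is a configuration $y\to x\leftarrow y'$ with $y,y'$ non-adjacent, and $x$ is its *head*.

A *case* $z$ assigns a value to every variable. There are $m=\prod_i r_i$ cases. A *row* $\rho$ of $x_i$ is an instantiation of its parents, and a *cell* $c$ of that row also specifies a value of $x_i$. We regard rows and cells as sets of cases. Each case $z$ lies in one row $\rho_i(z)$ and one cell $c_i(z)$ of $x_i$. Sums and products over $\rho$ or $c$ run over the rows or cells of all variables.

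For a row of $x_i$ put $a_\rho=(r_i-1)/2$. The number of parameters is
$$K=\sum_i q_i(r_i-1)=2\sum_\rho a_\rho .$$

A set of tables $\theta$ gives each row a probability vector $\theta_\rho$ with entries $\theta_c$. It defines $P_\theta(z)=\prod_i\theta_{c_i(z)}$. The distributions of this form are those of which $B_S$ is an *I-map*. For a non-negative function $T$ on cases, $T_\rho$ and $T_c$ denote its sums over a row and a cell. We say that $\theta$ *fits* $T$ if $T_c=\theta_cT_\rho$ for every cell $c$ of every row $\rho$.

A database $D$ is a list of $N=|D|\ge2$ cases, with counts $N_z$, $N_\rho$ and $N_c$. Its likelihood $P_\theta(D)$ is maximized by any $\hat\theta$ that fits the counts. Given a structure prior $P(B_S)>0$ and a prior $\mu$ on the tables, the two measures are
$$L(B_S,D)=\log P(B_S)+\log P_{\hat\theta}(D)-\tfrac K2\log N,\qquad P_\mu(B_S,D)=P(B_S)\int P_\theta(D)\,d\mu .$$
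Writing $R_D(\theta)=P_\theta(D)/P_{\hat\theta}(D)$, the *error* is
$$E_\mu(D)=\log P_\mu(B_S,D)-L(B_S,D)=\log\int R_D\,d\mu+\tfrac K2\log N. \tag{1}$$
Its least possible variation is
$$\omega_N=\inf_\mu\Big(\max_{|D|=N}E_\mu(D)-\min_{|D|=N}E_\mu(D)\Big),$$
where $\mu$ ranges over all probability measures on the tables.

Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. The Kullback–Leibler divergence satisfies $\mathrm{KL}\ge h^2$, so
$$-\log R_D(\theta)=\sum_\rho N_\rho\,\mathrm{KL}(\hat\theta_\rho\|\theta_\rho)\ge\sum_\rho N_\rho\,h(\hat\theta_\rho,\theta_\rho)^2. \tag{2}$$

Logarithms are natural and $0^0=1$. Constants $C$, and those implied by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $B_S$ and the $r_i$, except in statements that hold almost surely.

## 3 The Bayesian Measure under the Usual Priors

### 3.1 A Uniform Estimate

Let $\kappa$ be the prior under which the rows are independent and Dirichlet$(\frac12,\dots,\frac12)$. For a database $D$ put
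$$\tilde\theta_c=\frac{N_c+1/2}{N_\rho+r_i/2},\qquad W(D)=\prod_\rho(N_\rho+1)^{a_\rho},$$
where $c$ is a cell of the row $\rho$ of $x_i$. The following lemma extends the estimate of Krichevsky and Trofimov [8], which is the case $f=1$.

**Lemma 3.1** *Let $f$ be a positive continuous function on positive tables such that $f(\theta)\le\lambda^{nK}f(\theta')$ whenever $\lambda\ge1$ and $\theta\le\lambda\theta'$ entrywise. Then, for all $D$,*
$$\int R_D\,f\,d\kappa\asymp f(\tilde\theta)/W(D).$$
*Moreover, for some constant $\delta\in(0,1)$, the set $\Theta_D=\{\theta:\theta\ge\delta\tilde\theta\}$ satisfies $\int_{\Theta_D}R_D\,d\kappa\gtrsim1/W(D)$.*

**Proof:** Stirling's formula gives, uniformly in integers $v\ge0$,
$$\Gamma(v+\tfrac12)\asymp(v/e)^v,\qquad \Gamma(v+\tfrac{r_i}2)\asymp(v/e)^v(v+1)^{(r_i-1)/2}.$$
Substitution in Dirichlet's integral yields $\int R_D\,d\kappa\asymp1/W(D)$.

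Under the posterior of $\kappa$, the entry $\theta_c$ is Beta$(\alpha,\alpha_0-\alpha)$, where $\alpha=N_c+\frac12$ and $\alpha_0=N_\rho+\frac{r_i}2$. Put $\xi_c=\theta_c/\tilde\theta_c$. For every positive integer $p$,
$$\mathbb E\,\xi_c^p=\prod_{j=0}^{p-1}\frac{1+j/\alpha}{1+j/\alpha_0}\le\prod_{j=0}^{p-1}(1+2j).$$
Since $f(\theta)\le f(\tilde\theta)\max_c\xi_c^{nK}$, the upper bound follows.

The digamma function at $v$ lies between $\log v-1/v$ and $\log v$, so $\mathbb E\log\xi_c\ge-2$. As $\mathbb E\,\xi_c=1$, the negative part of $\log\xi_c$ has mean at most $3$. By Markov's inequality and a union bound, $\Theta_D$ has posterior probability at least $\frac12$ for a small constant $\delta$. On this set $f(\theta)\ge\delta^{nK}f(\tilde\theta)$, which gives the remaining claims. □

The uniform prior has density proportional to $\prod_c\theta_c^{1/2}$ with respect to $\kappa$. Its error is therefore
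$$\tfrac12\sum_c\log\tilde\theta_c+\sum_\rho a_\rho\log\frac N{N_\rho+1}+O(1).$$
This is bounded when all relative frequencies of cells are bounded below, which recovers Bouckaert's theorem. Occurrence of all rows alone does not suffice. For one binary variable that is constant in $D$, the error is $-\frac12\log N+O(1)$.

### 3.2 An Example

Other standard priors do not repair the theorem. Take $x_1\to x_3\leftarrow x_2$ with binary variables, so that $K=6$. Let the variables be independent, with $x_3$ uniform and each of $x_1,x_2$ either uniform or constantly $1$. A bounded error requires $\int R_D\,d\mu\asymp N^{-3}$.

Suppose that the rows have independent Dirichlet priors, as in the measures of [3, 6]. A uniform root contributes a factor of order $N^{-1/2}$, and so does each occurring row of $x_3$. A constant root $x_i$ contributes $N^{-\alpha_i}$, where $\alpha_i$ is the hyperparameter of its missing value. We would need
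$$\alpha_1+\tfrac32=3,\qquad\alpha_2+\tfrac32=3,\qquad\alpha_1+\alpha_2+\tfrac12=3,$$
which is impossible.

Jeffreys' prior has density proportional to $\prod_\rho P_\theta(\rho)^{a_\rho}$ with respect to $\kappa$ [7]. If both roots are constant, then $P_{\tilde\theta}(x_1=x_2=2)\asymp N^{-2}$, and Lemma 3.1 gives an error of $-\frac12\log N+O(1)$.

## 4 A Prior for the MDL Measure

### 4.1 The Bottleneck Prior

In the example, Jeffreys' prior fails because it multiplies two small probabilities. We replace such products by minima.

**Definition 4.1** *Put $b_\rho(\theta)=1$ for the row of $x_1$. For a row $\rho$ of $x_i$ with $i>1$, put*
$$b_\rho(\theta)=\max_{z\in\rho}\ \min_{l<i}\ b_{\rho_l(z)}(\theta)\,\theta_{c_l(z)} .$$
*The* bottleneck prior *$\mu^*$ has density proportional to $\prod_\rho b_\rho(\theta)^{a_\rho}$ with respect to $\kappa$.*

On positive tables $0<b_\rho\le1$, so this is a proper prior. By induction, $b_\rho(\theta)\le\lambda^nb_\rho(\theta')$ whenever $\lambda\ge1$ and $\theta\le\lambda\theta'$.

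The worst-case error is governed by the same recursion on a logarithmic scale. One may think of case $z$ as occurring about $N^{u_z}$ times.

**Definition 4.2** *A* profile *is a vector $u\in[0,1]^m$, indexed by cases, with largest entry $1$. For a profile, $u_\rho$ and $u_c$ denote the maxima of $u_z$ over a row and a cell. Put $\beta_\rho=1$ for the row of $x_1$, and for a row of $x_i$ with $i>1$ put*
$$\beta_\rho=\max_{z\in\rho}\ \min_{l<i}\big(\beta_{\rho_l(z)}+u_{c_l(z)}-u_{\rho_l(z)}\big). \tag{3}$$
*The* exponent *of $B_S$ is*
$$\gamma=\max_u G(u),\qquad\text{where}\quad G(u)=\sum_\rho a_\rho(\beta_\rho-u_\rho).$$

The function $G$ is continuous and piecewise linear with rational coefficients. Hence $\gamma$ is rational and can be found from finitely many linear programs. Induction in (3) gives
$$u_\rho\le\beta_\rho\le1, \tag{4}$$
where for the first inequality one takes $z\in\rho$ with $u_z=u_\rho$.

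### 4.2 Comparing the Measures on Arbitrary Databases

We first compute the error of $\mu^*$ on every database. Put
$$g(D)=\sum_\rho a_\rho\log\frac{N\,b_\rho(\tilde\theta)}{N_\rho+1}.$$

**Lemma 4.1** *For all $D$ we have $E_{\mu^*}(D)=g(D)+O(1)$ and $g(D)\ge-C$. Furthermore, $\max_{|D|=N}g(D)=\gamma\log N+O(1)$.*

**Proof:** The first claim follows from (1) and Lemma 3.1.

Say that $D$ and $u$ correspond if $N_z+1\asymp N^{u_z}$ for all $z$. Every database corresponds to a profile: take $u_z=1$ for a most frequent case, and $u_z=\log\max(N_z,1)/\log N$ for the others. Every profile corresponds to a database of size $N$: take $N_z=\lfloor N^{u_z}/m\rfloor$, and add the remaining cases to one $z$ with $u_z=1$.

For a corresponding pair we have $N_\rho+1\asymp N^{u_\rho}$ and $\tilde\theta_c\asymp N^{u_c-u_\rho}$. Induction gives $Nb_\rho(\tilde\theta)\asymp N^{\beta_\rho}$. Thus $g(D)=G(u)\log N+O(1)$, and $G\ge0$ by (4). □

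Call $D$ *closed* if, for every case $z$ and every $i$, the row $\rho_i(z)$ occurs in $D$ whenever all cells $c_l(z)$ with $l<i$ occur in $D$. In words, a row may be missing only if the estimated network gives it probability zero. A database in which all rows occur, as assumed in [2], is closed.

**Theorem 4.1** *Let $B_S$ be any network structure.*

*(a) For every database, $-C\le\log P_{\mu^*}(B_S,D)-L(B_S,D)\le\gamma\log N+C$.*

*(b) If $D$ is closed and every occurring row has $N_\rho\ge\varepsilon N$, then*
$$|\log P_{\mu^*}(B_S,D)-L(B_S,D)|\le\tfrac K2\log(1/\varepsilon)+C .$$

*(c) Let the cases be drawn independently from any distribution $P$, positive or not, of which $B_S$ is an I-map. Then, almost surely,*
$$L(B_S,D)=\log P_{\mu^*}(B_S,D)+O(1).$$

**Proof:** Part (a) is contained in Lemma 4.1.

For (b) it suffices to show that $Nb_\rho(\tilde\theta)/(N_\rho+1)\le1/\varepsilon$ for every row. For an occurring row this follows from $b_\rho\le1$. Let $\rho$ be a missing row of $x_i$, and let $z\in\rho$. Since $D$ is closed, some cell $c_l(z)$ with $l<i$ is missing. For the first such $l$, the row $\rho_l(z)$ occurs, again because $D$ is closed. Hence $\tilde\theta_{c_l(z)}\le1/(\varepsilon N)$. As $z$ was arbitrary, $b_\rho(\tilde\theta)\le1/(\varepsilon N)$.

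For (c), almost surely the relative frequencies converge, and eventually the occurring cases are exactly those of positive probability. If all cells $c_l(z)$ with $l<i$ have positive probability, then the factorization of $P$ shows that the first $i-1$ values of $z$ have positive joint probability. So $\rho_i(z)$ has positive probability. Thus $D$ is eventually closed, and (b) applies with a fixed $\varepsilon$. □

### 4.3 Optimality of the Bottleneck Prior

In this section we show that no prior improves on the coefficient $\gamma$. We need two lemmas. The first says that a distribution with conditional tables $\theta$ can put mass of order $b_\rho(\theta)$ on all rows at once.

**Lemma 4.2** *For every positive $\theta$ there is a distribution $Q$ on cases that is fitted by $\theta$ and satisfies $Q_\rho\gtrsim b_\rho(\theta)$ for all $\rho$.*

**Proof:** We begin with a completion step. Let $T\ge0$ and $\lambda\ge1$ satisfy
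$$T_c\le\lambda\theta_cT_\rho\quad\text{for every cell $c$ of every row $\rho$}. \tag{5}$$
We claim that $\theta$ fits some $T'\ge T$ whose total mass is $\lambda^n$ times that of $T$.

Let $\psi$ fit $T$, with $\psi_\rho=\theta_\rho$ if $T_\rho=0$. Then $\psi\le\lambda\theta$. Let $T^{<l}$ be the marginal of $T$ on the first $l-1$ variables. Put $S^{n+1}=T$ and, for $l=n,\dots,1$,
$$S^l(z)=S^{l+1}(z)+\lambda^{n-l}\,T^{<l}(z)\,\big(\lambda\theta_{c_l(z)}-\psi_{c_l(z)}\big)\prod_{j>l}\theta_{c_j(z)} .$$
The added term is non-negative. We show by downward induction that $S^l$ has marginal $\lambda^{n-l+1}T^{<l}$ on the first $l-1$ variables, and that $\theta$ fits it on the rows of $x_l,\dots,x_n$.

For a cell $c$ in a row $\rho$ of $x_l$, the two summands contribute $\lambda^{n-l}T_\rho\psi_c$ and $\lambda^{n-l}T_\rho(\lambda\theta_c-\psi_c)$. Their sum is $\lambda^{n-l+1}T_\rho\theta_c$. On the rows of later variables, $\theta$ fits both summands. Their marginals on the first $l-1$ variables are $\lambda^{n-l}T^{<l}$ and $\lambda^{n-l}(\lambda-1)T^{<l}$. This completes the induction, and $T'=S^1$ proves the claim.

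Next we construct, for each row $\rho$, a distribution $Q^\rho$ that is fitted by $\theta$ and gives $\rho$ mass $\gtrsim b_\rho$. For the row of $x_1$ take $P_\theta$. For a row of $x_i$ with $i>1$, let $z$ attain the maximum in Definition 4.1. Let $V$ be the distribution that fixes the first $i-1$ variables as in $z$ and draws the others according to $\theta$. Put
$$T=b_\rho V+\sum_{l<i}Q^{\rho_l(z)} .$$
Its total mass is at most $n$, and $T_\rho\ge b_\rho$.

Condition (5) holds with $\lambda=1$, except possibly at the cells $c_l(z)$ with $l<i$. To such a cell the first summand contributes
$$b_\rho\le b_{\rho_l(z)}\theta_{c_l(z)}\lesssim T_{\rho_l(z)}\theta_{c_l(z)},$$
by the induction hypothesis. So (5) holds with a constant $\lambda$, and we obtain $Q^\rho$ by normalizing $T'$. The average of all the $Q^\rho$ is the required $Q$. □

The second lemma allows us to round real counts to integers.

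**Lemma 4.3** *Let $\theta$ fit $T$. Suppose that the counts of $D$ satisfy $|N_z-T_z|\le m$ for all $z$, and $N_z=0$ whenever $T_z<1$. Then $R_D(\theta)\gtrsim1$.*

**Proof:** Let $\Psi(v,w)=v\log(v/w)-v+w\ge0$, with $\Psi(0,w)=w$. Then
$$-\log R_D(\theta)=\sum_c\Psi(N_c,T_c)-\sum_\rho\Psi(N_\rho,T_\rho)\le\sum_c\Psi(N_c,T_c).$$
If $T_c\ge1$, the term for $c$ is at most $(N_c-T_c)^2/T_c\le m^4$. Otherwise $N_c=0$ and the term is less than $1$. □

**Theorem 4.2** *For every network structure and all $N\ge3$,*
$$\gamma\log N-\tfrac K2\log\log N-C\ \le\ \omega_N\ \le\ \gamma\log N+C .$$

**Proof:** The upper bound is Theorem 4.1(a). For the lower bound we may assume that $N$ is large. Fix any prior $\mu$, and let $I_-$ and $I_+$ be the minimum and maximum of $\int R_D\,d\mu$ over databases of size $N$. We must bound $I_+/I_-$ from below.

Put $M=\lceil N/\log N\rceil$ and $N_1=N-M$. By Lemma 4.1, there is a database $D_1$ of size $N_1$ with $g(D_1)\ge\gamma\log N-C$. Let $\hat\theta$ and $\tilde\theta$ refer to $D_1$, and put $t_\rho=Mb_\rho(\tilde\theta)$. We compare $\int R_{D_1}d\mu$ first with $I_-$ and then with $I_+$.

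*Comparison with $I_-$.* Let $\phi\in\Theta_{D_1}$, so that $b_\rho(\phi)\gtrsim b_\rho(\tilde\theta)$. Take the distribution $Q$ that Lemma 4.2 gives for $\phi$. Round $MQ$ down and add the remainder to a case of largest mass. This gives a database $D'$ of size $M$ whose counts satisfy $N'_\rho+m\gtrsim t_\rho$. By Lemma 4.3, $R_{D'}(\phi)\gtrsim1$.

By (2) and the triangle inequality,
$$R_{D'}(\theta)R_{D'}(\phi)\le\exp\Big(-\tfrac12\sum_\rho N'_\rho\,h(\theta_\rho,\phi_\rho)^2\Big).$$
Since $h^2\le2$, it follows that
$$\frac{R_{D'}(\theta)}{R_{D'}(\phi)}\lesssim J(\theta,\phi):=\exp\Big(-\frac1C\sum_\rho t_\rho\,h(\theta_\rho,\phi_\rho)^2\Big).$$

The concatenation of $D_1$ and $D'$ has size $N$, and its maximized likelihood is at least $P_\phi(D_1)P_\phi(D')$. Therefore
$$I_-\,R_{D_1}(\phi)\lesssim\int R_{D_1}(\theta)\,J(\theta,\phi)\,d\mu(\theta). \tag{6}$$

Under $\kappa$, the vector $\sqrt{\phi_\rho}$ is uniform on the positive part of a sphere of dimension $2a_\rho$. Hence $\int J(\theta,\phi)\,d\kappa(\phi)\lesssim\prod_\rho t_\rho^{-a_\rho}$ for every $\theta$. Integrating (6) over $\Theta_{D_1}$ with respect to $\kappa$ and using Lemma 3.1 gives
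$$\int R_{D_1}\,d\mu\ \gtrsim\ I_-\,\frac{\prod_\rho t_\rho^{a_\rho}}{W(D_1)}\ =\ I_-\,(M/N_1)^{K/2}e^{g(D_1)}. \tag{7}$$

*Comparison with $I_+$.* Let $T$ be $N/N_1$ times the counts of $D_1$. It is fitted by $\hat\theta$, its non-zero entries are at least $1$, and
$$R_{D_1}(\theta)^{N/N_1}=\prod_{z:\,T_z>0}\big(P_\theta(z)/P_{\hat\theta}(z)\big)^{T_z}.$$
Round the non-integer entries of $T$, upward for the largest ratios and downward for the others, keeping the total equal to $N$. This does not decrease the product.

For the resulting database $D$, the new product is $R_D(\theta)/R_D(\hat\theta)$, which is $\lesssim R_D(\theta)$ by Lemma 4.3. At most $2^m$ count vectors arise as $\theta$ varies, so $\int R_{D_1}^{N/N_1}d\mu\le CI_+$. Jensen's inequality gives
$$\int R_{D_1}\,d\mu\le(CI_+)^{1-M/N}.$$

The maximized likelihoods of all databases with a given count vector sum to at most $1$, and there are at most $(N+1)^m$ count vectors. Since $\sum_{|D|=N}\int P_\theta(D)\,d\mu=1$, we get $I_+\ge(N+1)^{-m}$. By the choice of $M$, the factor $I_+^{-M/N}$ is bounded. Thus $\int R_{D_1}d\mu\lesssim I_+$.

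Together with (7), this yields $I_+\gtrsim I_-\,N^\gamma(\log N)^{-K/2}$. □

In particular, $\gamma$ does not depend on the numbering of the variables.

### 4.4 Properties of the Exponent

Call a variable *clear* if neither it nor any of its ancestors is the head of a v-node. Let $K_v$ be the sum of $q_i(r_i-1)$ over the variables that are not clear. For such a variable, let $d_i$ be the largest number of values of a clear parent, with $d_i=1$ if there is none. A *polytree* is a structure whose underlying graph has no cycles.

**Theorem 4.3** *For every network structure,*
$$\frac{K_v}{16}\ \le\ \gamma\ \le\ \frac12\sum_{x_i\text{ not clear}}(r_i-1)(q_i-d_i)\ \le\ \frac{K_v}2 .$$
*The middle inequality is an equality for polytrees. In particular, $\gamma=0$ if and only if $B_S$ has no v-node.*

**Proof:** *Upper bound.* We show by induction that $\beta_\rho=u_\rho$ for the rows of a clear variable $x_i$. If $x_i$ has no parents, then $u_\rho=1$ and (4) applies. Otherwise let $x_l$ be its last parent. It is clear, and the other parents of $x_i$ are parents of $x_l$. So $c_l(z)\subseteq\rho$ for every $z\in\rho$. The $l$th term in (3) is then $u_{c_l(z)}\le u_\rho$, and (4) gives equality.

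Now let $x_i$ be not clear, and let $x_l$ be a clear parent. For each value of $x_l$, choose among the rows of $x_i$ with that value a row $\rho$ of largest $u_\rho$. Again $u_{c_l(z)}\le u_\rho$ for all $z\in\rho$, so $\beta_\rho=u_\rho$. If there is no clear parent, the same equality holds for a row with $u_\rho=1$. Thus at least $d_i$ rows of $x_i$ contribute nothing to $G$, and each other row contributes at most $a_\rho$.

*Indicator profiles.* Let $A$ be a non-empty set of cases. Define tables $\theta^A$ as follows. A row that meets $A$ is uniform on its cells that meet $A$, and every other row is uniform on all its cells. Call a row *reachable* if it has positive probability under $\theta^A$.

For $u=1_A$, the difference $u_c-u_\rho$ is $0$ if $\theta^A_c>0$, and $-1$ otherwise. By (3), (4) and induction, $\beta_\rho$ is $1$ for reachable rows and $0$ for the others. Hence
$$\gamma\ge\sum_{\rho\text{ reachable},\ \rho\cap A=\emptyset}a_\rho . \tag{8}$$

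*Lower bound.* Call a variable *active* in a case if its value is not $1$. Let $K_h$ be the part of $K_v$ contributed by heads. Let $A_1$ consist of the cases whose active variables are pairwise adjacent. If a row meets $A_1$, so do all its cells, and therefore every row is reachable. For a head, the rows in which two given non-adjacent parents are both active miss $A_1$. They form at least a quarter of its rows, so (8) gives $\gamma\ge K_h/8$.

Let $A_2$ consist of the cases of $A_1$ in which only clear variables are active. Under $\theta^{A_2}$, clear variables can take every value. Any other variable can always take the value $1$, and can take every value in a row that misses $A_2$.

Let $x_i$ be neither clear nor a head. Its parents are pairwise adjacent and not all clear. Let $w$ be its first parent that is not clear, and let $w_0$ be the first variable that is not clear among $w$ and its ancestors. Then $w_0$ has two non-adjacent clear parents $y,y'$, at most one of which is a parent of $x_i$. Consider the rows of $x_i$ in which $w$ is active, and in which that parent, if present, is also active. They form at least a quarter of the rows, and they miss $A_2$.

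Each such row is reachable. Extend it to a case in which $y$, $y'$ and the variables on a directed path from $w_0$ to $w$ are active, and all remaining variables equal $1$. This is consistent because the path variables before $w$ are not parents of $x_i$. Every active variable that is not clear then lies in a row that misses $A_2$. For $w_0$ this is due to $y$ and $y'$. Each of the others has an active parent that is not clear, namely $w$ or its predecessor on the path.

So (8) gives $\gamma\ge(K_v-K_h)/8$. Averaging the two bounds gives $\gamma\ge K_v/16$.

*Polytrees.* For $v=1,\dots,\max_l r_l$, form the case in which each clear $x_l$ equals $\min(v,r_l)$ and all other variables equal $1$. Let $A$ be the set of these cases. For a variable $x_i$ that is not clear, exactly $d_i$ rows meet $A$, and $d_i<q_i$.

We claim that every value of every variable has positive probability under $\theta^A$. For clear variables this holds by construction. For the others we use induction. The parents of $x_i$ are independent in a polytree, so all rows of $x_i$ are reachable. One of them misses $A$, so $x_i$ can take every value. Thus all rows of these variables are reachable, and (8) matches the upper bound. □

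For the structure of Section 3.2 we find $\gamma=1$. For a structure without v-nodes, Theorem 4.1(a) gives the approximation theorem with one constant for all databases.

### 4.5 Exact Agreement of the Measures

It remains to decide when the error can be made independent of the database. We use a classical fact: there is a positive random variable $Z$ with
$$\mathbb E\,Z^k=k^k\quad(k=0,1,2,\dots),\qquad|\mathbb E\,e^{\mathrm it\log Z}|=e^{-\pi|t|/2}\quad(t\in\mathbb R). \tag{9}$$
It is obtained by giving $-\log Z$ the totally skewed stable law $S_1(\pi/2,1,0)$; see [11, Definition 1.1.6 and Proposition 1.2.12].

**Theorem 4.4** *If every connected component of $B_S$ is complete, then for each $N$ there are a prior $\mu_N$ and a number $C_N=O(1)$ such that*
$$L(B_S,D)=\log P_{\mu_N}(B_S,D)+C_N\quad\text{for every database of size }N.$$
*For every other structure, $\liminf_{N\to\infty}\omega_N>0$.*

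**Proof:** A complete structure represents every distribution $p$ on cases. Take independent copies $Z_z$ of $Z$, and put $S=\sum_zZ_z$ and $p_z=Z_z/S$. Let $\mu_N$ be the law of the tables of $p$ after reweighting by $S^N/\mathbb E S^N$. Then
$$\int P_\theta(D)\,d\mu_N=\frac{\mathbb E\prod_zZ_z^{N_z}}{\mathbb E S^N}=\frac{N^N}{\mathbb E S^N}\prod_z\Big(\frac{N_z}N\Big)^{N_z}.$$
This is a fixed multiple of the maximized likelihood. For several complete components, take the product of these priors.

Under both $\mu_N$ and $\mu^*$, the probabilities of the databases of size $N$ sum to $1$. So the constant error of $\mu_N$ lies between the extreme errors of $\mu^*$, which are bounded because $\gamma=0$.

For the converse, Theorems 4.2 and 4.3 allow us to assume that there is no v-node. Some variable $x$ has two non-adjacent neighbours $y,y'$. Let $z^0$ be the case with all values $1$. Obtain $z^1$ from it by setting $x=2$, and $z^2$ by setting $x=y=y'=2$.

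Consider a database with $k$ copies of $z^1$, $l$ copies of $z^2$ and $N-s$ copies of $z^0$, where $s=k+l<N$. Constant variables do not affect the maximized likelihood, and the structure induced on the other three is equivalent to $y\leftarrow x\to y'$. The maximized likelihood is therefore
$$N^{-s}(1-s/N)^{N-s}\,k^{2k}l^{2l}/s^s .$$

Suppose that the variation of the error tends to zero for priors $\mu_N$ along a sequence of sizes tending to infinity. Put $p_j=P_\theta(z^j)$, and consider the pair $(eNp_1/p_0,\ eNp_2/p_0)$ under the probability measure proportional to $p_0^N\,d\mu_N$. Its moment of order $(k,l)$ is
$$(eN)^s\,\frac{\int p_0^{N-s}p_1^kp_2^l\,d\mu_N}{\int p_0^N\,d\mu_N}\ \longrightarrow\ \frac{k^{2k}l^{2l}}{(k+l)^{k+l}} .$$
Convergence of all moments gives tightness and uniform integrability. So some non-negative pair $(X,Y)$ has the limiting moments.

Let $Z,Z_1,\dots,Z_4$ be independent copies of the variable in (9), independent of $(X,Y)$. The pairs $(ZX,ZY)$ and $(Z_1Z_2,Z_3Z_4)$ both have moments $k^{2k}l^{2l}$. These moments determine the law. Indeed, the square roots of the coordinates, given independent random signs, have a finite moment generating function near the origin, because $\sum_k\varepsilon^{2k}k^{2k}/(2k)!$ converges for small $\varepsilon$. So the two pairs have the same law, and in particular $X,Y>0$ almost surely.

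Let $(F,H)$ be the difference of two independent copies of $(\log X,\log Y)$. Taking squared moduli of characteristic functions and using (9), we find
$$\mathbb E\cos(tF+t'H)=\exp\big(-\pi(2|t|+2|t'|-|t+t'|)\big).$$
For $t>0$ and $w=e^{-\pi t}$, this gives
$$0\le\mathbb E\big[(1-\cos tF)(1-\cos tH)\big]=1-2w+\tfrac12(w^2+w^4).$$
The right-hand side is negative at $w=0.9$, a contradiction. □

Theorems 4.2, 4.3 and 4.4 together prove the table in the introduction.

## 5 Consequences for Learning

Structures with the same independencies represent the same distributions. Under a uniform structure prior they also have the same MDL measure [2, Theorem 4.2]. Choose one structure in each equivalence class, and use the prior on distributions induced by its bottleneck prior for the whole class.

**Corollary 5.1** *Let the structure prior be uniform. The resulting Bayesian measure gives equivalent structures equal quality. For cases drawn independently from any distribution $P$, almost surely for all large $N$, each of its maximizers is an I-map of $P$ with the fewest parameters.*

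**Proof:** The first claim holds by construction. Let $\hat P$ be the empirical distribution, and let
$$\Delta(D)=N\,\mathrm{KL}(\hat P\|P_{\hat\theta})$$
measure the lack of fit of a structure. Up to a term common to all structures, $L$ equals $-\Delta-\frac K2\log N$.

For an I-map, $0\le\Delta\le N\,\mathrm{KL}(\hat P\|P)$. This is at most Pearson's statistic on the support of $P$, which is almost surely $O(\log\log N)$ by the law of the iterated logarithm. The error is bounded by Theorem 4.1(c).

For any other structure, continuity of entropy shows that $\Delta/N$ tends to $\min_\theta\mathrm{KL}(P\|P_\theta)>0$. The error is $O(\log N)$ by Theorem 4.1(a). Comparing the finitely many structures proves the claim. □

The uniform prior on the tables lacks the second property, since giving a variable a constant parent leaves its Bayesian measure unchanged.

The bound in Theorem 4.1(c) depends on the distribution. A prior that depends on $N$ removes this dependence, and confines large errors to databases that the structure fits badly.

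**Theorem 5.1** *Let $\nu_N$ have density proportional to $\prod_\rho(P_\theta(\rho)+1/N)^{a_\rho}$ with respect to $\kappa$. For every structure and every database of size $N$,*
$$|E_{\nu_N}(D)|\le\tfrac K2\log(1+\Delta(D))+C .$$
*Consequently, $\mathbb E|E_{\nu_N}(D)|$ is bounded uniformly in $N$ and in all generating distributions of which $B_S$ is an I-map.*

**Proof:** The density satisfies the condition of Lemma 3.1, and its normalizing constant is $\asymp1$. Hence
$$E_{\nu_N}(D)=\sum_\rho a_\rho\log\frac{NP_{\tilde\theta}(\rho)+1}{N_\rho+1}+O(1).$$

In an occurring row, $\hat\theta_c/\tilde\theta_c\le1+r_i/(2N_\rho)$. Therefore
$$N\,\mathrm{KL}(\hat P\|P_{\tilde\theta})=\Delta-\log R_D(\tilde\theta)\le\Delta+C.$$
Since $\mathrm{KL}\ge h^2$, and merging cases does not increase $h$, the numbers $\sqrt{N_\rho}$ and $\sqrt{NP_{\tilde\theta}(\rho)}$ differ by at most $\sqrt{\Delta+C}$. Each ratio in the sum, and its reciprocal, is then at most $(1+\sqrt{\Delta+C})^2$. This proves the inequality.

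For an I-map, the bound by Pearson's statistic gives $\mathbb E\Delta\le m-1$, and Jensen's inequality proves the last claim. □

As $\Delta\le N\log m$, Theorems 4.2 and 4.3 show that for a structure with a v-node no choice of priors replaces $\log(1+\Delta)$ by a function of smaller order.

## 6 Conclusions

We have extended the approximation of the Bayesian measure by the MDL measure to distributions with zeros, using one fixed prior for each structure. A bounded error on all databases is possible exactly when there are no v-nodes. Agreement up to a database-independent term, at every size, is possible exactly for disjoint unions of complete graphs. In the presence of a v-node the error must vary by about $\gamma\log N$, and the bottleneck prior attains this coefficient.

Some questions remain. The bounds of Theorem 4.2 differ by a term of order $\log\log N$, and we have not tracked how the constants grow with the number of variables. The bottleneck prior also does not in general factorize over the variables, so the MDL measure remains the more convenient of the two to compute.
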